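\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{contexample}{Example 1 (cont'd)}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{\bf\large FIXED-EFFECT REGRESSIONS ON NETWORKS WITH FEEDBACK}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper determines how accurately fixed effects can be estimated from network data when the links respond to the regression errors. In the leading case, a worker's next employer may depend on her wage shocks in an unrestricted way. We derive a finite-sample lower bound on the risk of any estimator, for every network. With symmetric flows it involves the square of the inverse Laplacian. The bound defines a network diameter $\delta$, which must vanish for consistent estimation to be possible. We then construct an estimator that attains the bound, with the exact leading constant, and gives asymptotically normal $t$-statistics whenever $\delta^2\ln m\to0$, where $m$ is the sample size. No further condition on the network is needed. The logarithm cannot be removed by any method, and the usual instrumental-variable estimator can diverge under the same condition.
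\end{abstract}

\section{Introduction}

Much of the evidence on the importance of employers, teachers, and places comes from following people who move between them. The wage change of a job mover measures a difference of two firm effects (Abowd, Kramarz and Margolis 1999). A migrant's change in health spending measures a difference of two place effects (Finkelstein, Gentzkow and Williams 2016). The moves form a network, and a fixed-effect regression combines the comparisons along its edges. Jochmans and Weidner (2019) showed how the Laplacian of this network governs the precision of the resulting estimates. Kline, Saggio and S{\o}lvsten (2020) developed the corresponding theory for variance components.

This theory takes the network to be independent of the errors. Yet workers may leave a firm after a bad wage draw, and pupils are assigned to classes on the basis of earlier scores (Rothstein 2010). Such feedback generally makes least squares inconsistent in short panels. Existing remedies work with a finite number of latent classes (Abowd, McKinney and Schmutte 2019; Bonhomme, Lamadon and Manresa 2019), or restrict the sign of selection and deliver bounds (Kwon and Pecenco 2026). Bonhomme (2026) reviews panel methods for feedback and singles out networks as a setting where little is known. In particular, it is not known which networks allow the individual effects to be estimated, or how to conduct inference on them when they are numerous.

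Here we address both questions. We assume only that the mean shock is the same at every firm of origin. Destinations may depend on the shocks in any way, and this dependence may differ across firms. The mobility probabilities are unknown and unrestricted, and firm sizes may be unequal.

Precision turns out to be governed by a norm on contrasts, which gives the network a diameter $\delta$. On every network this norm yields a lower bound on the risk of all estimators, so that $\delta\to0$ is necessary for consistency. Our main result is a near converse. A single estimator attains the lower bound up to a factor $1+O(\delta)$, for every contrast, on every network where $\delta^2\ln m$ is below an absolute constant. When that constant is replaced by a larger one, no estimator is even uniformly consistent. The estimator chains the moves of different workers into long walks, using each worker at most once. Its validity does not require a spectral gap, and firms can be far smaller than the mixing time of the network.

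Feedback changes what it means for a network to be well connected. Under exogenous mobility two large labor markets can be compared once the number of movers between them diverges. Under feedback this number must outgrow the square root of the total number of workers. On a planar grid of $n$ firms the required firm size rises from $\ln n$ to $n$.

Section 2 sets up the model and introduces the connectivity measure. Section 3 contains the lower bound, the estimator, and its distribution theory. Section 4 works out spatial networks, and Section 5 concludes. All proofs are in the supplementary material.

\section{Regression analysis of network data with feedback}

\subsection{Data structure}

There are $n\ge2$ vertices, which we call firms, and $m$ workers, each observed in two periods. Firm $i$ employs $d_i\ge1$ of them in the first period, so $m=\sum_i d_i$. A worker is a directed edge from her first employer $i$ to her second employer $J$. The edge carries an outcome $y$, her wage change. A stayer is a loop and is counted in $d_i$.

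We condition on the degrees $d_i$. The pairs $(J,y)$ are independent across workers, and those with origin $i$ have a common distribution $F_i$, as under random sampling of workers. Expectation under $F_i$ is written $\E_i$. The mobility matrix $P$ has entries $P_{ij}:=F_i(J=j)$. With $D:=\operatorname{diag}(d_1,\dots,d_n)$, the expected adjacency matrix and its Laplacian are
\[
A:=DP,\qquad L:=D-A.
\]
We call the network \emph{rooted} if some vertex can be reached from all others along pairs with $P_{ij}>0$. Equivalently, $P$ has one closed class. Then $P$ has a unique stationary distribution $\pi$, and the fundamental matrix
\[
Z:=(I-P+\iota\pi')^{-1}
\]
exists, where $\iota$ is the vector of ones. We write $e_i$ for the $i$th unit vector and $\osc(x):=\max_{i,j}|x_i-x_j|$.

\subsection{Regression model and identification}

For a worker with origin $i$ the model is
\begin{equation}\label{model}
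y=\beta+\alpha_J-\alpha_i+u,\qquad \E_i(u)=0,\qquad \sigma_i^2:=\E_i(u^2),
\end{equation}
where $\alpha$ collects the firm effects and $\beta$ is a common trend. The dependence between $u$ and $J$ is unrestricted.

Equation \eqref{model} is the first difference of the two-way model
\begin{equation}\label{levels}
z_t=\mu+\beta t+\alpha_{j_t}+\varepsilon_t,\qquad \E(\varepsilon_t\mid j_1,\dots,j_t)=0,
\end{equation}
in which $\mu$ is a worker effect and the employer $j_t$ is sequentially exogenous. Exogenous mobility would add the restriction $\E_i(u\mid J)=0$. What \eqref{model} excludes is a mean shock that varies with the origin, as would arise if workers from some firms realized larger match gains on average than workers from others.

Let $r_i:=\E_i(y)$. The model says exactly that
\begin{equation}\label{moment}
r=\beta\iota-(I-P)\alpha.
\end{equation}
These are the moment conditions of Anderson and Hsiao (1981) and Arellano and Bond (1991), with origin dummies as instruments; see also Bonhomme (2026). The level of $\alpha$ is arbitrary, so we study $c'\alpha$ for \emph{contrasts} $c$, that is, vectors with $c'\iota=0$. Examples are the gap between two firms, between a firm and the average, and between two regions. Throughout,
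\[
g:=Z'c
\]
is the unique contrast that solves $g'(I-P)=c'$.

\begin{theorem}[Identification]\label{t:id}
All contrasts are identified if and only if the network is rooted. In that case $c'\alpha=-g'r$.
\end{theorem}

\noindent
This elementary result shows that the direction of the edges now matters. For example, two teachers who only teach the final grade have no outgoing edges. Treating them as absorbing vertices, the proof shows that they cannot be compared, however well the undirected graph is connected. From here on the network is rooted.

\subsection{A measure of connectivity}

Define a norm on contrasts, and the corresponding diameter of the network, by
\[
\|c\|_P^2:=\sum_{i=1}^n\frac{g_i^2}{d_i},\qquad \delta:=\max_{i,j}\|e_i-e_j\|_P.
\]
Both depend only on $P$ and the degrees. By Theorem \ref{t:id} and the Cauchy--Schwarz inequality,
\begin{equation}\label{dual}
\delta=\max\Big\{\osc(\alpha):\ \eqref{moment}\text{ holds for some }\beta\text{ and some }r\text{ with }\textstyle\sum_i d_ir_i^2\le1\Big\}.
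\end{equation}
So $\delta$ is the largest spread of firm effects that leaves a barely detectable trace in mean wage growth by origin.

To relate $\delta$ to familiar quantities suppose, for this paragraph, that $A$ is symmetric. Let $S:=D^{-1/2}LD^{-1/2}$ have eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and Moore--Penrose inverse $S^\dagger$. Let $L^\star:=D^{-1/2}S^\dagger D^{-1/2}$, as in Jochmans and Weidner (2019). Under exogenous mobility, with error variance $\sigma^2$ and realized flows equal to $A$, least squares has variance $\sigma^2c'L^\star c/2$. Here $g=DL^\star c$, so
\[
\|c\|_P^2=c'L^\star DL^\star c=c'D^{-1/2}(S^\dagger)^2D^{-1/2}c.
\]
The inverse Laplacian is squared.\footnote{In geometry processing the resulting metric is called the biharmonic distance (Lipman, Rustamov and Funkhouser 2010).} Averaging $\|e_i-e_j\|_P^2$ with weights $d_id_j/m^2$ gives the first of the inequalities
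\begin{equation}\label{spectral}
\frac2m\sum_{k=2}^n\frac1{\lambda_k^2}\ \le\ \delta^2\ \le\ \frac{2}{\lambda_2^2\min_id_i},
\end{equation}
and $\|S^\dagger\|=1/\lambda_2$ gives the second. Because $\lambda_2$ is at most twice the Cheeger constant (Chung 1997), $\delta\to0$ forces that constant to be of larger order than $m^{-1/2}$.

\begin{example}[Two markets]
Divide $n$ firms of size $d$ into two equal markets, and let $\lambda\in(0,1]$. A worker changes market with probability $\lambda/2$, and her second employer is uniform within the market where she ends up. The eigenvalues of $S$ are $0,\lambda,1,\dots,1$, and
\[
\delta^2=\frac2d+\frac4m\Big(\frac1{\lambda^2}-1\Big).
\]
The least-squares variance for two firms in different markets, computed as above, is $\sigma^2\{1/d+2(1/\lambda-1)/m\}$. It vanishes when $d$ and the number of cross-market movers, $m\lambda/2$, diverge. For $\delta$ to vanish that number must outgrow $\sqrt m$. \hfill$\square$
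\end{example}

\section{Risk bound and asymptotic analysis}

\subsection{Finite-sample bound}

Let $\mathcal M(P,\sigma,M)$ be the set of models \eqref{model} with mobility matrix $P$ in which $\sigma_i\le\sigma$ and $\E_i(y^4)\le M^4$ for all $i$. For a random variable $X$ let $\|X\|_{L^p}:=(\E|X|^p)^{1/p}$.

\begin{theorem}[Risk bound]\label{t:lower}
Let $P$ be rooted and $M\ge6\sigma>0$. For every contrast $c$ and every estimator $\hat\theta$,
\[
\sup_{\mathcal M(P,\sigma,M)}\|\hat\theta-c'\alpha\|_{L^2}\ \ge\ \frac{\sigma\,\|c\|_P}{1+2\delta}.
\]
\end{theorem}

\noindent
For the worst pair of firms the bound is $\sigma\delta/(1+2\delta)$. Hence $\delta\to0$ is necessary for uniformly consistent estimation along any sequence of networks, even if $P$ is known.

The proof shows two further things. First, the bound also applies to estimators that use the wage levels in \eqref{levels}. Second, suppose workers are followed for $T$ periods, move according to the Markov chain $P$, and start from $d_i=m\pi_i$. Then the bound holds after division by $\sqrt{T-1}$. A few additional periods therefore do not change its order.

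\subsection{Instrumental variables and the relay estimator}

The instrumental-variable estimator solves \eqref{moment} with $r$ and $P$ replaced by sample means and sample frequencies. For fixed $n$ and $P$ it attains the efficiency bound of Chamberlain (1987), which is
\[
\omega^2:=\sum_{i=1}^n\frac{g_i^2\sigma_i^2}{d_i}.
\]
This conclusion does not extend to large networks.

\begin{theorem}[Failure of instrumental variables]\label{t:iv}
There is a sequence of rooted models with $\alpha=0$, $\beta=0$, $|y|\le1$, and $\delta^2\ln m\to0$ in which the instrumental-variable estimate of a difference of two firm effects diverges in probability.
\end{theorem}

\noindent
To see why, note that inverting the sample version of $I-P$ amounts to summing outcomes along a random walk on the observed edges. The walk can use an edge repeatedly. How often it does so depends on the destination of the edge, and hence on its error. The resulting bias is small at each step, but it accumulates until the walk has mixed.

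We therefore forbid reuse. Put the edges leaving each vertex in random order, independently across vertices. A \emph{relay} from $i$ starts at $i$. At each step it takes the first unused edge out of its current vertex, records the outcome, and moves to the destination. It is \emph{stuck} if it needs an edge at a vertex that has none left. Let $K:=\lceil4\ln m\rceil$. For an integer $\ell\ge1$ let $\tau$ be the sum of $K$ independent geometric variables on $\{0,1,\dots\}$, each with mean $\ell$. With $y_{(1)},y_{(2)},\dots$ the recorded outcomes, set
\[
\hat\alpha_i(\ell):=-\E^*\Big[\big(y_{(1)}+\dots+y_{(\tau)}\big)\,\ind\{\text{the relay from $i$ completes $\tau$ steps}\}\Big],
\]
where $\E^*$ averages over the orderings and over $\tau$, given the data.

To choose $\ell$, run one relay from vertex 1 with the edges in sample order. Let $\hat t$ be the number of steps it makes before it is stuck. The \emph{relay estimator} is
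\[
\hat\alpha:=\hat\alpha(\hat\ell),\qquad \hat\ell:=\lceil10^{-4}\,\hat t/K\rceil.
\]
It uses no knowledge of $P$, $\delta$, $\sigma$, or $M$.\footnote{Equation \eqref{moment} is the Poisson equation of a Markov reward process, and the instrumental-variable estimator is a version of the least-squares temporal-difference method of Bradtke and Barto (1996). In that literature, Fonteneau, Murphy, Wehenkel and Ernst (2010) join transitions into artificial paths without replacement, and Gr\"unew\"alder and Obermayer (2011) improve path averages by conditioning on a sufficient statistic. The relay estimator combines these two ideas. The guarantees of Pananjady and Wainwright (2021) and Li, Wei, Chi and Chen (2024) concern discounted values. They require the sample size per state to exceed the effective horizon, whose analogue here is $1/\lambda_2$.}

Let $\bar u_i$ be the average error of the $d_i$ workers with origin $i$. The following is our main result.

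\begin{theorem}[First-order representation]\label{t:main}
There is an absolute constant $\kappa>0$ such that the following holds. Let $P$ be rooted and $\delta^2\ln m\le\kappa$. Then, for every model in $\mathcal M(P,\sigma,M)$ and every contrast $c$,
\[
c'(\hat\alpha-\alpha)=-\sum_{i=1}^ng_i\bar u_i+\epsilon,\qquad
\|\epsilon\|_{L^2}\le\Big(4\sigma\delta+\frac Mm\Big)\|c\|_P.
\]
\end{theorem}

\noindent
The leading term has variance $\omega^2\le\sigma^2\|c\|_P^2$, and $\delta\ge m^{-1/2}$ by Lemma \ref{l:net}. So, for $6\sigma\le M\le\sigma\sqrt m$ and $c\neq0$, Theorems \ref{t:lower} and \ref{t:main} give
\[
\frac1{1+2\delta}\ \le\ \inf_{\hat\theta}\sup_{\mathcal M(P,\sigma,M)}\frac{\|\hat\theta-c'\alpha\|_{L^2}}{\sigma\|c\|_P}
\ \le\ \sup_{\mathcal M(P,\sigma,M)}\frac{\|c'(\hat\alpha-\alpha)\|_{L^2}}{\sigma\|c\|_P}\ \le\ 1+5\delta.
\]
This determines the minimax risk network by network and contrast by contrast. To first order nothing is lost from not knowing $P$, although it may have far more free entries than there are workers.

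The proof expands the estimator into orthogonal terms that involve $q=1,2,\dots$ workers at a time. The relative variance of term $q$ is bounded by about $e^qq!\,\delta^{2q-2}$, which decreases only until $q$ is of order $\delta^{-2}$. A separate argument shows that all terms beyond order $\ln m$ are negligible, because a relay rarely uses more than a small share of any firm's workers. The condition on $\delta^2\ln m$ makes the two ranges meet.\footnote{The relay thus performs a bias correction of growing order without computing any derivatives. Explicit higher-order corrections are developed by Robins, Li, Tchetgen and van der Vaart (2008) and Bonhomme, Jochmans and Weidner (2024).}

The numerical constants were chosen to keep the proof short. It uses $\kappa=10^{-8}$, and neither this value nor the factor $10^{-4}$ is a guide for practice. The average $\E^*$ can be simulated in polynomial time. A relay contributes at most the sum of all absolute outcomes, so using $m^5$ relays per vertex adds at most $2M\|c\|_P/m$ to the bound.

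\subsection{Large-sample analysis}

Standard errors can be obtained without estimating $g$. At each vertex, independently, draw two disjoint random sets of $\lfloor d_i/2\rfloor$ outgoing edges. Let $\hat\alpha^{(1)}$ and $\hat\alpha^{(2)}$ be the relay estimators computed from the two half-samples, and put
\[
\hat\omega^2:=\tfrac14\,\E^{\circ}\big(c'\hat\alpha^{(1)}-c'\hat\alpha^{(2)}\big)^2,
\]
where $\E^\circ$ averages over the splits.

\begin{theorem}[Limit distribution]\label{t:clt}
Consider rooted models with $\delta^2\ln m\to0$. Suppose that, uniformly in $i$, $\sigma_i$ is bounded away from zero, $\E_i(u^4)$ is bounded, and $\E_i(y^4)=o(m^4)$. Then, for every sequence of nonzero contrasts,
\[
\frac{\hat\omega}{\omega}\overset{p}{\to}1,\qquad \frac{c'(\hat\alpha-\alpha)}{\hat\omega}\overset{d}{\to}N(0,1).
\]
\end{theorem}

\begin{contexample}
Theorem \ref{t:clt} applies when $d/\ln m\to\infty$ and $m\lambda^2/\ln m\to\infty$. One such case is $d\asymp(\ln n)^2$ and $\lambda=n^{-1/4}$. There $\lambda_2d\to0$, and most firms send no worker to the other market. \hfill$\square$
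\end{contexample}

\subsection{Necessity of the logarithm}

The necessary condition $\delta\to0$ and the sufficient condition $\delta^2\ln m\le\kappa$ differ by a logarithm. The next result shows that no weaker condition on $\delta$ and $m$ suffices, apart from the value of the constant.

\begin{theorem}[Sharpness]\label{t:log}
Let $n\to\infty$ through even values, and let all degrees equal $\lfloor(\ln n)/5\rfloor$. Let $\theta$ be the mean effect of the first $n/2$ firms minus that of the others. For every sequence of estimators,
\[
\liminf_{n\to\infty}\ \sup\ \Prob\big(|\hat\theta-\theta|\ge1/4\big)\ge1/2,
\]
where the supremum is over rooted models with $|y|\le1$, $|u|\le5$, and $\delta^2\ln m\le61$.
\end{theorem}

\noindent
If $P$ were known in these models, replacing $r$ by sample means in $-g'r$ would give an unbiased estimator with variance at most $\delta^2\to0$. The obstacle is thus an incidental-parameter problem created by the firm-specific mobility probabilities. It can rule out consistency when firm sizes are a small multiple of $\ln m$, and it has no first-order cost in the range of Theorem \ref{t:main}.

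\section{Illustration: spatial networks}

Place $n=s^k$ firms of size $d$ on a $k$-dimensional torus with side $s$, for fixed $k$. A worker stays with probability one half and otherwise moves to a random neighboring firm. By symmetry, $\|e_i-\pi\|_P^2=m^{-1}\sum_{j\ge2}\lambda_j^{-2}$ for every $i$. By \eqref{spectral} and the triangle inequality, $\delta^2$ lies between two and four times this number. The nonzero eigenvalues are of order $|x|^2/s^2$, where $x$ ranges over the nonzero integer vectors in $(-s/2,s/2]^k$. Summing gives
\[
d\,\delta^2\asymp
\begin{cases}
s^{4-k}&\text{if }k\le3,\\
\ln s&\text{if }k=4,\\
1&\text{if }k\ge5.
\end{cases}
\]

In the plane, therefore, firm effects cannot be estimated consistently unless $d/n\to\infty$. The same sum with $\lambda_j^{-1}$ in place of $\lambda_j^{-2}$ shows that $d/\ln n\to\infty$ is enough under exogenous mobility. Purely local mobility offers little protection against feedback.

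For $k\ge5$ the relay estimator is efficient as soon as $d/\ln n\to\infty$, even though $\lambda_2\asymp n^{-2/k}$. A small spectral gap by itself does not prevent accurate inference.

\section{Conclusion}

When the links of a network respond to the errors, the attainable precision for a contrast of fixed effects is $\sigma\|c\|_P$. The diameter $\delta$ must vanish for all effects to be estimable. If $\delta^2$ vanishes faster than $1/\ln m$, the relay estimator is efficient and supports conventional confidence intervals, whatever the shape of the network. The order of this threshold is sharp.

The results have limits. The condition on $\delta$ concerns the population mobility matrix, and it requires every firm to have at least of order $\ln m$ workers. The model has no covariates, no selective exit from the sample, and no shocks shared by coworkers. Relaxing these restrictions, and tuning the estimator for samples of realistic size, remain open.

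\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abowd, J., F. Kramarz and D. Margolis (1999). High wage workers and high wage firms. \emph{Econometrica} 67, 251--333.

Abowd, J., K. McKinney and I. Schmutte (2019). Modeling endogenous mobility in earnings determination. \emph{Journal of Business \& Economic Statistics} 37, 405--418.

Anderson, T. and C. Hsiao (1981). Estimation of dynamic models with error components. \emph{Journal of the American Statistical Association} 76, 598--606.

Arellano, M. and S. Bond (1991). Some tests of specification for panel data. \emph{Review of Economic Studies} 58, 277--297.

Bonhomme, S. (2026). Back to feedback: Dynamics and heterogeneity in panel data. arXiv:2512.17576.

Bonhomme, S., K. Jochmans and M. Weidner (2024). A Neyman-orthogonalization approach to the incidental parameter problem. Working paper.

Bonhomme, S., T. Lamadon and E. Manresa (2019). A distributional framework for matched employer employee data. \emph{Econometrica} 87, 699--739.

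Bradtke, S. and A. Barto (1996). Linear least-squares algorithms for temporal difference learning. \emph{Machine Learning} 22, 33--57.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics} 34, 305--334.

Chung, F. (1997). \emph{Spectral Graph Theory}. American Mathematical Society.

Finkelstein, A., M. Gentzkow and H. Williams (2016). Sources of geographic variation in health care. \emph{Quarterly Journal of Economics} 131, 1681--1726.

Fonteneau, R., S. Murphy, L. Wehenkel and D. Ernst (2010). Model-free Monte Carlo-like policy evaluation. \emph{Proceedings of AISTATS}.

Gill, R. and B. Levit (1995). Applications of the van Trees inequality. \emph{Bernoulli} 1, 59--79.

Gr\"unew\"alder, S. and K. Obermayer (2011). The optimal unbiased value estimator and its relation to LSTD, TD and MC. \emph{Machine Learning} 83, 289--330.

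Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19, 293--325.

Jochmans, K. and M. Weidner (2019). Fixed-effect regressions on network data. \emph{Econometrica} 87, 1543--1560.

Kline, P., R. Saggio and M. S{\o}lvsten (2020). Leave-out estimation of variance components. \emph{Econometrica} 88, 1859--1898.

Kwon, S. and M. Pecenco (2026). AKM when mobility may be endogenous. arXiv:2612.39980.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.

Li, G., Y. Wei, Y. Chi and Y. Chen (2024). Breaking the sample size barrier in model-based reinforcement learning with a generative model. \emph{Operations Research} 72, 203--221.

Lipman, Y., R. Rustamov and T. Funkhouser (2010). Biharmonic distance. \emph{ACM Transactions on Graphics} 29(3).

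Pananjady, A. and M. Wainwright (2021). Instance-dependent $\ell_\infty$-bounds for policy evaluation in tabular reinforcement learning. \emph{IEEE Transactions on Information Theory} 67, 566--585.

Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.

Rothstein, J. (2010). Teacher quality in educational production. \emph{Quarterly Journal of Economics} 125, 175--214.

Wilson, D. (1996). Generating random spanning trees more quickly than the cover time. \emph{Proceedings of STOC}, 296--303.
\par}

\clearpage
\setcounter{section}{0}\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}

\begin{center}
{\bf\large SUPPLEMENTARY MATERIAL FOR\\ `FIXED-EFFECT REGRESSIONS ON NETWORKS WITH FEEDBACK'}
\end{center}

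\section{Auxiliary results}

We use throughout that $Z$ commutes with $P$, that $Z\iota=\iota$, and that $(I-P)Z=I-\iota\pi'$.

Extend the sample at each vertex $i$ to an infinite i.i.d.\ stack of draws from $F_i$, of which the first $d_i$ are observed. This device is familiar from Wilson (1996). A relay that reads the stacks in order is never stuck, and each of its steps is a fresh draw. Its positions $X_0,X_1,\dots$ therefore form a Markov chain with matrix $P$. Write $\E^i$ and $\Prob^i$ when $X_0=i$, and let
\[
N_k(t):=\#\{0\le s<t:X_s=k\},\qquad t_*:=\min_{k:\,\pi_k>0}\frac{d_k}{\pi_k}.
\]
Then $\hat t=\max\{t:N_k(t)\le d_k\text{ for all }k\}$ for the chain started at vertex 1.

\begin{lemma}[Consequences of a small diameter]\label{l:net}
Let $P$ be rooted and let $c$ be a contrast.
\begin{enumerate}
\item[(a)] $\|c\|_1\le2\|Z'c\|_1\le2\sqrt m\,\|c\|_P$ and $\|c\|_P\le\delta\|c\|_1/2$. In particular, $\delta\ge m^{-1/2}$.
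\item[(b)] $m\ge t_*\ge\min_kd_k\ge1/(4\delta^2)$.
\item[(c)] $\|Z'c\|_1\le2\delta^2t_*\|c\|_1$.
\item[(d)] For $\eta\ge4\delta^2$ and all $i,k,t$, we have $\E^i\exp\{N_k(t)/(5\eta d_k)\}\le2^{1+t/(\eta t_*)}$.
\item[(e)] If $t_*\ge8$, then $\Prob(\hat t\notin[t_*/8,\,3t_*])\le4n\exp\{-1/(150\delta^2)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first two inequalities follow from $c'=g'(I-P)$ and Cauchy--Schwarz. For the third, note that $c$ is $\|c\|_1/2$ times a convex combination of vectors $e_i-e_j$.

(b) Summing $\pi_kt_*\le d_k$ over $k$ gives $t_*\le m$, and $t_*\ge\min_kd_k$ is clear. Fix $k$ and put $z:=Ze_k$. Then $(I-P)z=e_k-\pi_k\iota$. Since $z_i-z_j$ is entry $k$ of $Z'(e_i-e_j)$, we have $\osc(z)\le\delta\sqrt{d_k}$. Each entry of $(I-P)z$ is at most $\osc(z)$ in absolute value, and $\max(\pi_k,1-\pi_k)\ge1/2$. Hence $\delta\sqrt{d_k}\ge1/2$, which proves (b). It also gives
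\begin{equation}\label{visits}
\osc(Ze_k)\le2\delta^2d_k,\qquad \E^iN_k(t)=t\pi_k+z_i-(P^tz)_i\le t\pi_k+2\delta^2d_k.
\end{equation}

(c) Let vertex $o$ attain $t_*$, and let $b_i$ be the expected time to hit $o$ from $i$. These times are the unique solution of $b_o=0$ and $((I-P)b)_i=1$ for $i\neq o$. With $z=Ze_o$ we thus have
\[
b_i=(z_o-z_i)/\pi_o\le2\delta^2t_*.
\]
Let $G_i$ be the vector of expected numbers of visits before hitting $o$. Then $G_i'(I-P)=(e_i-e_o)'$ and $\|G_i\|_1=b_i$. Hence $Z'(e_i-e_j)=G_i-G_j-(b_i-b_j)\pi$, whose $\ell_1$ norm is at most $2\max(b_i,b_j)\le4\delta^2t_*$. The decomposition in (a) extends this to all $c$.

(d) We use Khasminskii's argument. For an integer $N\ge0$ and $\gamma>0$,
\begin{equation}\label{khas}
e^{\gamma N}-1\le\gamma\sum_{l=1}^Ne^{\gamma l}.
\end{equation}
Let $t_0:=\lceil\eta t_*\rceil\le2\eta t_*$ and $\gamma:=1/(5\eta d_k)$. By \eqref{visits}, $\gamma\,\E^iN_k(t_0)\le1/2$. Apply \eqref{khas} to $N=N_k(t_0)$, matching each visit to $k$ with the number $l$ of visits from that one onward. By the Markov property, $\Phi:=\max_i\E^ie^{\gamma N_k(t_0)}$ satisfies $\Phi\le1+\Phi/2$. So $\Phi\le2$. Now cover $[0,t)$ by $\lceil t/t_0\rceil$ blocks of length $t_0$.

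(e) Take $\eta=4\delta^2$ and $t=\lceil t_*/8\rceil\le t_*/4$ in (d). Markov's inequality and a union bound give
\[
\Prob(\hat t<t_*/8)\le2n\exp\Big\{-\frac{1/5-(\ln2)/4}{4\delta^2}\Big\}\le2ne^{-1/(150\delta^2)}.
\]
Next let $R$ be the first positive time at which the chain is at $o$. Then $\E^iR\le1+2\delta^2t_*\le6\delta^2t_*$ and $\E^oR=1/\pi_o$. Put $\gamma:=1/(12\delta^2t_*)$. Apply \eqref{khas} and the Markov property to $\min(R,t)$ and let $t\to\infty$. As in (d), this gives $\E^ie^{\gamma R}\le2$ for all $i$, and then $\E^oe^{\gamma R}\le1+2\gamma/\pi_o$. The observed relay is stuck no later than at its $(d_o+1)$th visit to $o$. Therefore
\[
\E e^{\gamma\hat t}\le2(1+2\gamma/\pi_o)^{d_o}\le2e^{2\gamma t_*},
\]
and $\Prob(\hat t>3t_*)\le2e^{-1/(12\delta^2)}$.
\end{proof}

The second lemma bounds the second moment of a statistic by the derivatives of its mean. Let $\mathcal H$ be the Hilbert space of $\phi=(\phi_1,\dots,\phi_n)$, where $\phi_i$ is a function of $(J,y)$ with $\E_i\phi_i=0$, under the norm $\|\phi\|^2=\sum_id_i\E_i\phi_i^2$. For bounded $\phi\in\mathcal H$ and small $s$, let $\E_{s\phi}$ denote expectation when each $dF_i$ is replaced by $(1+s\phi_i)\,dF_i$. A statistic is \emph{symmetric} if it is unchanged by permuting draws within vertices.

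\begin{lemma}[Kernels]\label{l:ker}
Let $H$ be a square-integrable function of $a_i$ draws from each $F_i$. There are unique symmetric tensors $f_q\in\mathcal H^{\otimes q}$, called the kernels of $H$, such that $\E_{s\phi}H=\sum_{q\ge0}s^q\langle f_q,\phi^{\otimes q}\rangle$ for all bounded $\phi$. Moreover:
\begin{enumerate}
\item[(a)] If $a_i\le xd_i$ for all $i$, then $\sum_qx^{-q}q!\,\|f_q\|^2\le\E H^2$.
\item[(b)] If $a_i=d_i$ for all $i$ and $H$ is symmetric, then $\E H^2\le\sum_qe^qq!\,\|f_q\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Uniqueness follows from polarization and the density of bounded functions. Symmetrizing $H$ preserves $\E_{s\phi}H$ and does not increase $\E H^2$, so let $H$ be symmetric.

We use the orthogonal decomposition of Hoeffding (1948), in multi-index notation. For $\nu\le a$ there are $\binom a\nu$ subsets of the draws that contain $\nu_i$ draws from each $F_i$. They share one component $h_\nu$, which is centered in each argument. Expanding the likelihood ratio $\prod(1+s\phi)$ gives
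\[
\E H^2=\sum_{\nu\le a}\binom a\nu\E h_\nu^2,\qquad
\E_{s\phi}H=\sum_{\nu\le a}s^{|\nu|}\binom a\nu\E(h_\nu\,\phi^{\otimes\nu}).
\]
For $|\nu|=q$ there are $q!/\nu!$ sequences of vertices with counts $\nu$, and each has weight $d^\nu$ in the inner product of $\mathcal H^{\otimes q}$. On each of them, then, $f_q=\nu!\binom a\nu h_\nu/(q!\,d^\nu)$. It follows that
\[
q!\,\|f_q\|^2=\sum_{|\nu|=q,\ \nu\le a}\Big[\prod_i\frac{a_i(a_i-1)\cdots(a_i-\nu_i+1)}{d_i^{\nu_i}}\Big]\binom a\nu\E h_\nu^2.
\]
In case (a) the bracket is at most $x^q$. In case (b) it is at least $e^{-q}$, because the geometric mean of the $\nu_i$ largest numbers in $\{1,\dots,d_i\}$ is at least $(d_i!)^{1/d_i}\ge d_i/e$.
\end{proof}

\section{Proofs}

\paragraph{PROOF OF THEOREM \ref{t:id} (IDENTIFICATION)}\mbox{}\newline
If the network is rooted, multiplying \eqref{moment} by $g'$ gives $g'r=-c'\alpha$. Otherwise $P$ has at least two closed classes. Let $h_i$ be the probability of absorption in the first of them, starting from $i$. Then $Ph=h$ and $h$ is not constant. Replacing $\alpha$ by $\alpha+h$ and $u$ by $u-h_J+h_i$ preserves both \eqref{model} and the data. \qed

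\paragraph{PROOF OF THEOREM \ref{t:lower} (RISK BOUND)}\mbox{}\newline
Normalize $\|c\|_P=1$ and put $h:=ZD^{-1}g$. Then $c'h=1$, and $\osc(h)\le\delta$ by Cauchy--Schwarz. Let
\[
\sigma_0^2:=\frac{\sigma^2}{1+2\delta},\qquad b^2:=\frac{8\sigma_0^2}{\delta}.
\]
For $|s|\le b$, let $J$ follow row $i$ of $P$ and, independently, let $y\sim N(-sg_i/d_i,\sigma_0^2)$. Then \eqref{moment} holds with $\alpha=sh$ and $\beta=-s\pi'D^{-1}g$, so $c'\alpha=s$.

The error is $u=(y-r_i)-s(h_J-\E_ih_J)$. Its variance is at most $\sigma_0^2+b^2\delta^2/4=\sigma^2$. By Lemma \ref{l:net}(b), $|r_i|\le b/\sqrt{d_i}\le2\delta b\le4\sigma$, so $\E_i(y^4)\le(6\sigma)^4$. The family thus lies in $\mathcal M(P,\sigma,M)$. Its Fisher information for $s$ is $\sum_ig_i^2/(d_i\sigma_0^2)=\sigma_0^{-2}$.

The van Trees inequality (Gill and Levit 1995) states that, for a smooth prior density that vanishes at the endpoints, the Bayes mean squared error is at least the reciprocal of the sum of the expected sample information and the prior information. The prior proportional to $(b^2-s^2)^2$ has information $10/b^2\le2\delta/\sigma_0^2$. The risk is therefore at least $\sigma_0^2/(1+2\delta)=\sigma^2/(1+2\delta)^2$, as claimed.

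For the two remarks after the theorem, let $j_1,\dots,j_T$ be a Markov chain with matrix $P$. Given this path, draw the wage changes independently from the normal laws above, according to their origins. Let $u_t$ be the error of the change into period $t$. Put $\varepsilon_t:=-\sum_{t'>t}u_{t'}$ and $\mu:=-\beta T-\alpha_{j_T}$. Then \eqref{levels} holds and $z_T=0$, so levels add nothing to changes. If $T=2$ the information is unchanged. If $d_i=m\pi_i$ it equals $(T-1)/\sigma_0^2$. \qed

\paragraph{PROOF OF THEOREM \ref{t:iv} (FAILURE OF INSTRUMENTAL VARIABLES)}\mbox{}\newline
Let $k\to\infty$, $d:=\lceil(\ln k)^2\rceil$, and $\lambda:=k^{-1/4}$. Vertices 1 and 2 are hubs of size $k$, and each has $k$ satellites of size $d$. A hub worker moves to the other hub with probability $\lambda$, and otherwise to a uniformly chosen satellite of her own hub. A satellite worker moves to its hub with probability $1/2$ and otherwise stays. At the satellites of hub 1, stayers have $y=1$ and movers have $y=-1$. All other outcomes are zero. Thus $r=0$, $\alpha=0$, and $\beta=0$.

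We first bound $\delta$ through \eqref{dual}. Take any $r$ with $\sum_id_ir_i^2\le1$, let $(\beta,\alpha)$ solve \eqref{moment}, and put $\theta:=\alpha_2-\alpha_1$. For a satellite $i$ of hub $h$ we have $\alpha_i-\alpha_h=2(\beta-r_i)$. With $\bar r_h$ the mean of $r_i$ over these satellites, the hub equations become
\[
r_1+2(1-\lambda)\bar r_1=(3-2\lambda)\beta+\lambda\theta,\qquad
r_2+2(1-\lambda)\bar r_2=(3-2\lambda)\beta-\lambda\theta.
\]
Both left sides are at most $3k^{-1/2}$ in absolute value, and $|r_i|\le d^{-1/2}$ at satellites. Hence $\delta=O(k^{-1/4}+d^{-1/2})$ and $\delta^2\ln m\to0$.

Now consider the sample equations, with solution $(\tilde\beta,\tilde\alpha)$ and $\tilde\theta:=\tilde\alpha_2-\tilde\alpha_1$. Let $\hat p_i$ be the share of movers at satellite $i$ and $\bar y_i$ its mean outcome. Let $w_i$ be the share of its hub's workers that it receives. Let $\hat\lambda_h$ be the share of hub $h$ that moves to the other hub. Then $\hat\lambda_h/\lambda\to1$ in probability. By Hoeffding's inequality all $\hat p_i\ge1/4$ with probability tending to one. When this holds and both $\hat\lambda_h$ are positive, the sample network is rooted.

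The satellite equations give $\tilde\alpha_i-\tilde\alpha_h=(\tilde\beta-\bar y_i)/\hat p_i$. Let $\sum_{(h)}$ sum over the satellites of hub $h$, and define
\[
a_h:=1+\sum\nolimits_{(h)}\frac{w_i}{\hat p_i}\in[1,5],\qquad B:=\sum\nolimits_{(1)}\frac{w_i\bar y_i}{\hat p_i}.
\]
The hub equations read $a_1\tilde\beta+\hat\lambda_1\tilde\theta=B$ and $a_2\tilde\beta=\hat\lambda_2\tilde\theta$. So $\tilde\theta=B/(\hat\lambda_1+\hat\lambda_2a_1/a_2)$.

At the satellites of hub 1 we have $\bar y_i=1-2\hat p_i$. Therefore $\bar y_i/\hat p_i=2\bar y_i/(1-\bar y_i)\ge2\bar y_i+\bar y_i^2$. The variables on the right are bounded, have mean $1/d$, and are independent of each other and of the $w_i$. Also $\E\sum_{(1)}w_i^2\le2/k$. It follows that $B\ge(1-\hat\lambda_1)/d-O_p(k^{-1/2})$, and so
\[
\tilde\theta\ge\frac{1-o_p(1)}{6\lambda d}\to\infty. \tag*{\qed}
\]

\paragraph{PROOF OF THEOREM \ref{t:main} (FIRST-ORDER REPRESENTATION)}\mbox{}\newline
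Take $\kappa=10^{-8}$. As $K\le6\ln m$, we have $K\delta^2\le10^{-7}$. By Lemma \ref{l:net}(a), $m\ge10^7$ and $\osc(\alpha)\le\sqrt m\,\delta\max_i|r_i|\le\sqrt mM$. Since $u=(y-r_i)-(\alpha_J-\E_i\alpha_J)$, every error has $L^4$ norm at most $3\sqrt mM$.

Let $\mathcal L$ be the set of integers $\ell$ with
\[
\frac18\le\frac{\ell}{10^{-4}\,t_*/K}\le4.
\]
By Lemma \ref{l:net}(b), $10^{-4}t_*/K\ge250$. So $\mathcal L$ is nonempty, and $\hat t\in[t_*/8,3t_*]$ implies $\hat\ell\in\mathcal L$. Lemma \ref{l:net}(e) then gives
\begin{equation}\label{pilot}
\Prob(\hat\ell\notin\mathcal L)\le m^{-14}.
\end{equation}
For $\ell\in\mathcal L$ we have $K\ell\le m$ and $\zeta:=4\delta^2t_*/\ell\le1/6$. We fix $\ell\in\mathcal L$ in Steps 1--4.

\medskip\noindent\emph{Step 1: one geometric block.}
The transition matrix over a geometric number of steps with mean $\ell$ is $Q:=(I+\ell(I-P))^{-1}$. The vector of expected outcome sums over these steps is $\ell Qr$. Because $\ell(I-P)Q=I-Q$, every contrast $x$ satisfies
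\[
\ell x'Q=x'Z(I-Q)=x'(I-Q)Z.
\]
By Lemma \ref{l:net}(c), $Q'x$ is a contrast with $\|Q'x\|_1\le\zeta\|x\|_1$. Moreover $\ell x'Q^j=x'Q^{j-1}(I-Q)Z$ for $j\ge1$. Lemma \ref{l:net}(a) and telescoping now give
\begin{equation}\label{block}
\Big(\sum_k\frac{(\ell x'Q^j)_k^2}{d_k}\Big)^{1/2}\le\delta\,\zeta^{j-1}\|x\|_1,\qquad \sum_{j\ge1}\ell x'Q^j=x'Z.
\end{equation}

\medskip\noindent\emph{Step 2: the relay with infinite stacks.}
Let $W_i$ be minus the sum of the first $\tau$ outcomes of the relay from $i$ that reads the infinite stacks. Put $f(s):=\E_{s\phi}\sum_ic_iW_i$.

For an edge with origin $i$ let $\xi:=e_J-P'e_i$. This is a contrast with mean zero, $\|\xi\|_1\le2$, and $\|\xi\|_P\le\delta$. Let $\Delta$ have rows $\E_i(\phi_i\xi')$ and let $v_i:=\E_i(\phi_iu)$. Under the perturbed law, $P$ becomes $P+s\Delta$ and $r$ becomes $\beta\iota-(I-P-s\Delta)\alpha+sv$. With $Q_s:=(Q^{-1}-s\ell\Delta)^{-1}$, summing over the $K$ blocks gives
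\[
f(s)=c'\alpha-c'Q_s^K\alpha-s\ell\sum_{j=1}^Kc'Q_s^jv.
\]
Insert $Q_s=\sum_{p\ge0}Q(s\ell\Delta Q)^p$. For $q\ge1$ the coefficient of $s^q$ in $f(s)$ is
\begin{equation}\label{coef}
\begin{split}
&-\sum_{j_1+\dots+j_q\le K+q-1}c'(\ell Q^{j_1})\Delta\cdots\Delta(\ell Q^{j_q})\,v\\
&-\sum_{j_1+\dots+j_{q+1}=K+q}c'(\ell Q^{j_1})\Delta\cdots(\ell Q^{j_q})\Delta\,Q^{j_{q+1}}\alpha,
\end{split}
\end{equation}
where all indices are positive integers.

Each term has the form $c'R_1\Delta R_2\cdots\Delta R_qw$. Here the $R_l$ are fixed matrices and $w_i=\E_i(\phi_i\chi)$ for a centered variable $\chi$, equal to $u$ or to $\xi'Q^j\alpha$. Such a term is the inner product of $\phi^{\otimes q}$ with an element of $\mathcal H^{\otimes q}$. On $q$ edges with origins $i_1,\dots,i_q$, this element takes the value
\[
\frac{(c'R_1)_{i_1}\,(\xi_1'R_2)_{i_2}\cdots(\xi_{q-1}'R_q)_{i_q}\,\chi_q}{d_{i_1}\cdots d_{i_q}}.
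\]
Integrating out the edges from last to first bounds its squared norm by
\begin{equation}\label{chain}
\Big(\sum_k\frac{(c'R_1)_k^2}{d_k}\Big)\,\prod_{l=2}^q\Big(\max_\xi\sum_k\frac{(\xi'R_l)_k^2}{d_k}\Big)\,\max_i\E_i\chi^2.
\end{equation}
Symmetrizing does not increase the norm.

Let $f_q$ be the symmetric tensor that represents \eqref{coef}, with $f_0:=f(0)$. Let $\psi_q$ be the one that represents $-c'(Z\Delta)^{q-1}Zv$, with $\psi_0:=c'\alpha$. The $\psi_q$ do not depend on $\ell$, and \eqref{chain} gives
\begin{equation}\label{psi}
\|\psi_q\|\le\sigma\,\delta^{q-1}\|c\|_P\qquad(q\ge1).
\end{equation}

By \eqref{block}, $\psi_q$ is what the first sum in \eqref{coef} becomes when the restriction on its indices is dropped. The added terms have $p:=\sum_l(j_l-1)\ge K$. By \eqref{block} and \eqref{chain}, each has norm at most $3\sqrt mM\|c\|_1(2\delta)^q\zeta^p$. Since $\zeta^p\le(2\zeta)^K2^{-p}$, the sum of $\zeta^p$ over these terms is at most $(2\zeta)^K2^q$.

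The second sum in \eqref{coef} has at most $2^{K+q}$ terms. As $|\xi'Q^j\alpha|\le\zeta^j\osc(\alpha)$, each has norm at most $\sqrt mM\|c\|_1(2\delta)^q\zeta^K$. Finally, $|f_0-\psi_0|=|c'Q^K\alpha|\le\sqrt mM\|c\|_1\zeta^K$. Using $2\zeta\le1/e$, we obtain
\begin{equation}\label{close}
\|f_q-\psi_q\|\le4\sqrt mM\|c\|_1(4\delta)^qe^{-K}\qquad(q\ge0).
\end{equation}

\medskip\noindent\emph{Step 3: how much of the stacks a relay uses.}
For the relay from $i$ let $\Lambda_i:=\max_kN_k(\tau)/d_k$. Apply Lemma \ref{l:net}(d) with $\eta=2\ell/t_*$, which satisfies $\eta\ge4\delta^2$ and $1/(5\eta)\ge250K$. A geometric variable with mean $\ell$ has generating function $1/(1-\ell(z-1))$, which is at most 2 at $z=2^{1/(2\ell)}$. Hence $\Prob(\Lambda_i>x)\le2n\,2^Ke^{-250Kx}$. As $2n\,2^K\le e^{2K}$ and $250e^{-3}>12$,
\[
\Prob(\Lambda_i>je^{-3})\le e^{-10jK}\qquad(j\ge1).
\]
The same geometric variable has fourth moment at most $75\ell^4$. So $\|W_i\|_{L^4}\le M\|\tau\|_{L^4}\le3mM$.

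Let $I_0:=[0,e^{-3}]$, $I_1:=(e^{-3},1]$, and $I_j:=(j-1,j]$ for $j\ge2$. Let $H_j$ be the average over $\tau$ of $\sum_ic_iW_i\ind\{\Lambda_i\in I_j\}$. By Cauchy--Schwarz,
\begin{equation}\label{Hj}
\|H_j\|_{L^2}\le3mM\|c\|_1e^{-5jK/2}\qquad(j\ge0).
\end{equation}
The statistic $H_0$ depends on at most the first $e^{-3}d_k$ draws in stack $k$. For $j\ge1$, $H_j$ depends on at most the first $jd_k$. Let $f_q^j$ be the kernels of $H_j$. Lemma \ref{l:ker}(a) gives
\begin{equation}\label{damp}
\sum_{q>K}e^qq!\,\|f_q^0\|^2\le e^{-2K}\,\E H_0^2,\qquad
\sum_{q\le K}e^qq!\,\|f_q^j\|^2\le(ej)^K\,\E H_j^2\quad(j\ge1).
\end{equation}

We claim that $f_q=\sum_{j\ge0}f_q^j$ for $q\le K$. The series converges in norm by \eqref{Hj} and \eqref{damp}. To identify its sum, write each perturbed expectation using the likelihood ratio of the $\tau$ edges that the relay reads. The power series of this ratio in $s$ is dominated by $(1+|s|\sup|\phi|)^\tau$, whose product with $|W_i|$ is integrable for small $s$. The coefficients in $f(s)=\sum_j\E_{s\phi}H_j$ may therefore be matched term by term, which proves the claim.

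Now define
\[
\Gamma(\ell)^2:=\sum_{q\le K}e^qq!\,\|f_q^0-\psi_q\|^2+\sum_{q>K}e^qq!\,\|f_q^0\|^2.
\]
Write $f_q^0-\psi_q=(f_q-\psi_q)-\sum_{j\ge1}f_q^j$. Note that $ej\le e^j$ and that
\[
\sum_{q\le K}e^qq!\,(4\delta)^{2q}\le\sum_{q\ge0}(16eK\delta^2)^q\le2.
\]
Minkowski's inequality and \eqref{close}--\eqref{damp} then give
\[
\Gamma(\ell)\le mM\|c\|_1\Big(6e^{-K}+3\sum_{j\ge1}e^{-2jK}+3e^{-K}\Big)\le12\,mM\|c\|_1e^{-K}.
\]
Since $e^{-K}\le m^{-4}$ and $\|c\|_1\le2\sqrt m\|c\|_P$, it follows that
\begin{equation}\label{tiny}
\Gamma(\ell)+\|H_1\|_{L^2}\le30\,m^{-5/2}M\|c\|_P.
\end{equation}

\medskip\noindent\emph{Step 4: the estimator with fixed $\ell$.}
A relay on the observed edges completes $\tau$ steps exactly when $\Lambda_i\le1$. Hence $c'\hat\alpha(\ell)=\bar H_0+\bar H_1$, where a bar denotes the average over orderings of the observed edges. Averaging preserves kernels and does not increase $L^2$ norms.

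The symmetric statistic $U:=c'\alpha-\sum_ig_i\bar u_i$ has $\E_{s\phi}U=c'\alpha-s\,c'Zv$. Its kernels are thus $\psi_0,\psi_1,0,0,\dots$. Lemma \ref{l:ker}(b), Minkowski's inequality, and \eqref{psi} yield
\[
\|\bar H_0-U\|_{L^2}\le\Gamma(\ell)+\sigma\|c\|_P\Big(\sum_{q=2}^Ke^qq!\,\delta^{2q-2}\Big)^{1/2}.
\]
As $q!\le2K^{q-2}$, the sum is at most $2e^2\delta^2/(1-eK\delta^2)\le16\delta^2$. With \eqref{tiny} this gives
\begin{equation}\label{fixed}
\|c'\hat\alpha(\ell)-U\|_{L^2}\le\big(4\sigma\delta+30\,m^{-5/2}M\big)\|c\|_P.
\end{equation}

\medskip\noindent\emph{Step 5: the estimated $\ell$.}
Fix $\ell_0\in\mathcal L$. For $\ell\in\mathcal L$, apply Lemma \ref{l:ker}(b) to the difference of the two statistics $\bar H_0$ built from $\ell$ and $\ell_0$. The $\psi_q$ cancel, so this difference has $L^2$ norm at most $\Gamma(\ell)+\Gamma(\ell_0)$. By \eqref{tiny} and $|\mathcal L|\le m$,
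\begin{equation}\label{unif}
\Big\|\max_{\ell\in\mathcal L}\big|c'\hat\alpha(\ell)-c'\hat\alpha(\ell_0)\big|\Big\|_{L^2}\le60\,m^{-2}M\|c\|_P.
\end{equation}

It remains to treat the event $\hat\ell\notin\mathcal L$. Each $|\hat\alpha_i|$ is at most the sum of all absolute outcomes. By Lemma \ref{l:net}(a), $\epsilon=c'\hat\alpha-U$ therefore satisfies
\[
\|\epsilon\|_{L^4}\le mM\|c\|_1+(M+3\sqrt mM)\|g\|_1\le6m^{3/2}M\|c\|_P.
\]
By \eqref{pilot} and Cauchy--Schwarz, $\|\epsilon\,\ind\{\hat\ell\notin\mathcal L\}\|_{L^2}\le6m^{-2}M\|c\|_P$. Adding this to \eqref{unif} and to \eqref{fixed} at $\ell_0$ gives
\[
\|\epsilon\|_{L^2}\le(4\sigma\delta+96\,m^{-2}M)\|c\|_P.
\]
The theorem follows because $m\ge96$. \qed

\paragraph{PROOF OF THEOREM \ref{t:clt} (LIMIT DISTRIBUTION)}\mbox{}\newline
The assumptions give $\omega\asymp\|c\|_P$, so $\epsilon=o_p(\omega)$ by Theorem \ref{t:main}. The leading term is a weighted sum of independent errors with bounded fourth moments. By Lemma \ref{l:net}(b) the weights satisfy $(g_i/d_i)^2\le\|c\|_P^2/d_i\le4\delta^2\|c\|_P^2$. The Lyapunov ratio is thus $O(\delta^2)$, and $c'(\hat\alpha-\alpha)/\omega$ is asymptotically standard normal.

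For the standard error let $d_i^\circ:=\lfloor d_i/2\rfloor$, which is at least $d_i/3$ eventually. For any fixed split, each half-sample follows the model with the same $P$ and $g$. It has at least $m/3$ edges and squared diameter at most $3\delta^2$. Theorem \ref{t:main} shows that its remainder has $L^2$ norm $o(\omega)$, uniformly over splits. Minkowski's inequality under $\E^\circ$ and Markov's inequality give $\hat\omega=\tilde\omega+o_p(\omega)$, where
\[
\tilde\omega^2:=\frac14\,\E^\circ\Big(\sum_ig_i\big(\bar u_i^{(1)}-\bar u_i^{(2)}\big)\Big)^2=\sum_i\frac{g_i^2s_i^2}{2d_i^\circ}
\]
and $s_i^2$ is the unbiased sample variance of the errors at vertex $i$. Bounded fourth moments give $\E|s_i^2d_i/(2d_i^\circ)-\sigma_i^2|=O(d_i^{-1/2})=O(\delta)$, uniformly in $i$. Hence $\E|\tilde\omega^2-\omega^2|=O(\delta\omega^2)$, which completes the proof. \qed

\paragraph{PROOF OF THEOREM \ref{t:log} (SHARPNESS)}\mbox{}\newline
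We use two priors with matching moments, a method of Lepski, Nemirovski and Spokoiny (1999). Let $d$ be the common degree and $k:=d+1$. For $l=0,\dots,k$ give the point $(k+l)/(2k)\in[1/2,1]$ the mass $2^{-d}\binom kl$. The even $l$ define a probability measure $\nu_0$ and the odd $l$ a probability measure $\nu_1$. A $k$th difference annihilates polynomials of degree $d$, so $\nu_0$ and $\nu_1$ share their first $d$ moments. On the other hand,
\[
\lambda:=\int\frac{d(\nu_0-\nu_1)(p)}{p}=2^{1-d}k\int_0^1x^{k-1}(1-x)^k\,dx=\frac{2^{1-d}}{\binom{2k}{k}}\in\Big[\frac{8^{-d}}2,\,1\Big].
\]
Since $d\le(\ln n)/5$ and $\ln64<5$, we have $n\lambda^2\to\infty$.

\medskip\noindent\emph{The models.}
Let $P_0$ be the matrix of Example 1 with this $\lambda$, and fix $p\in[1/2,1]^n$. With probability $p_i$, a worker at firm $i$ has $y=1$ and draws $J$ from row $i$ of $P_0$. Otherwise she has $y=0$ and $J=i$. Then $I-P=\operatorname{diag}(p)(I-P_0)$ and $r=p$.

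For a contrast $c$, let $g$ and $g^0$ be the solutions under $P$ and $P_0$. Then $p_ig_i=g_i^0-\bar g$, where $\bar g$ is the mean of $g^0$ with weights proportional to $1/p_i$. Therefore $\sum_ip_ig_i^2\le\sum_i(g_i^0)^2/p_i$, and so $\sum_ig_i^2\le4\sum_i(g_i^0)^2$. By Example 1, $\delta^2\le12/d$ once $n\lambda^2\ge4$. Thus $\delta^2\ln m\le61$ for large $n$, whatever $p$ is.

Equation \eqref{moment} reads $((I-P_0)\alpha)_i=\beta/p_i-1$. Let $b_1,b_2\in[1,2]$ be the two market means of $1/p_i$. Averaging the equation over each market gives
\[
\beta=\frac2{b_1+b_2}\in\Big[\frac12,1\Big],\qquad \theta=\frac{\beta(b_1-b_2)}{\lambda}.
\]
Within a market $\alpha_i-\beta/p_i$ is constant. Hence $\osc(\alpha)\le|\theta|+2$ and $|u|\le|\theta|+3$.

\medskip\noindent\emph{The priors.}
Under the first prior the $p_i$ are independent, with law $\nu_0$ in the first market and $\nu_1$ in the second. Under the second prior the two laws are exchanged. The likelihood is a product over firms, and the factor for firm $i$ is a polynomial of degree at most $d$ in $p_i$ alone. The data therefore have the same marginal distribution under both priors.

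Under the first prior, $b_1-b_2$ has mean $\lambda$ and variance at most $1/n$. So $\theta\in[1/4,3/2]$ with probability at least $1-4/(n\lambda^2)$. The same holds for $-\theta$ under the second prior. On these events $|u|\le5$, and the model belongs to the class in the theorem.

Under the common marginal distribution, one of the events $\{\hat\theta\le0\}$ and $\{\hat\theta\ge0\}$ has probability at least $1/2$. Use the first prior in the former case and the second prior in the latter. It follows that $\Prob(|\hat\theta-\theta|\ge1/4)\ge1/2-4/(n\lambda^2)$ for some model in the class. \qed

\end{document}
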